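# Null-Based Degrees of Database Inconsistency: Dichotomies for Minimal Covers and SQL Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertossi proposed to measure the inconsistency of a database by the least fraction of its attribute values that must be changed into SQL nulls to satisfy the constraints. We ask for which constraints this degree can be computed in polynomial time in the size of the database. For functional dependencies given as a minimal cover, we prove a dichotomy. On null-free instances, the degree is polynomial-time computable if every connected component of the cover is simplifiable, in the sense of Livshits, Kimelfeld and Roy, and has an attribute that occurs in all its dependencies. Otherwise it is NP-hard to approximate within some constant factor. A second dichotomy for minimal covers, with a stricter criterion, applies to instances that already contain nulls. For arbitrary sets of SQL keys (UNIQUE constraints), the degree is given by one maximum matching if no attribute belongs to three minimal keys, and is NP-hard to approximate within some constant factor otherwise.

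## 1 Introduction

A tuple that violates an integrity constraint often has a single wrong value, and deleting it also discards the correct ones. It is therefore reasonable to judge how inconsistent a database is by the number of values that have to be given up. Bertossi [2, Sec. 7] defines such a degree of inconsistency. It counts the values that must be replaced by a null which, as in SQL, satisfies no join and no comparison. The underlying repairs come from work on causality [1] and privacy [3].

The complexity results in [2] concern a different degree, based on tuple deletions. For functional dependencies (FDs) that degree is well understood. Livshits, Kimelfeld and Roy [10] proved that a minimum set of deletions can be found in polynomial time for the *simplifiable* sets of FDs, and that the problem is APX-complete for all others. Miao et al. [12] sharpened the approximation bounds. Repairs that overwrite values with other values are studied in [9, 10], and Kimelfeld and Livshits [8] recently settled their complexity for unary FDs. Nulls behave differently from new values: a new value on the right-hand side of an FD still conflicts with the old ones, and a null does not. We know of no classification for the null-based degree.

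This leaves a natural question: *for which constraints is the null-based degree tractable, and are they the same as for the deletion-based degree?* The difficulty is that a null removes a tuple only from the constraints that mention the changed attribute. The cost of a tuple is thus the size of a minimum hitting set of the constraints it gives up. We show that this can make the problem either easier or harder. Our contributions, all in data complexity, are these:

1. We classify all sets of FDs that are minimal covers, on null-free instances (Theorem 1). The main step shows that a connected minimal cover is hard whenever no attribute occurs in all its FDs.
2. We classify the minimal covers again for instances that may contain nulls, as they do after an earlier repair (Theorem 2).
3. We classify all sets of SQL keys (Theorem 3). Any three minimal keys are hard under deletions. With nulls, arbitrarily many are tractable, provided each attribute is in at most two of them.

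Every set of FDs is classically equivalent to a minimal cover, but the null-based degree depends on how the FDs are written. We do not classify sets of FDs that are not minimal covers.

Section 2 fixes the terminology, and Section 3 presents the degree. Sections 4, 5 and 6 contain the three dichotomies. Section 7 discusses what remains open. All proofs are in the Appendix.

## 2 Background

### 2.1 Instances, constraints and nulls

FDs and keys on different relations do not interact, so we consider one relation, with attribute set $U$. An *instance* $D$ is a finite set of tuples whose values are constants or *null*. Each tuple has an identifier, which is not an attribute and is never changed. An instance without nulls is *complete*. Our algorithms allow different tuples to carry the same values, and our hard instances have no such duplicates.

An FD $\varphi$ has the form $X_\varphi\to A_\varphi$, with $A_\varphi\in U\setminus X_\varphi$. Its *scope* is $sc(\varphi)=X_\varphi\cup\{A_\varphi\}$. An *SQL key* is a non-empty set $K\subseteq U$, and its scope is $K$. A tuple is *active* for a constraint if it has no null in the scope. Two different tuples violate

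- an FD $\varphi$ if both are active for it, they agree on $X_\varphi$, and they differ on $A_\varphi$;
- a key $K$ if both are active for it and they agree on $K$.

For FDs this is the semantics of [2]. For keys it is that of UNIQUE in SQL. Changing a value into null never creates a violation.

Two constraints in a set $\Sigma$ are *adjacent* if their scopes intersect. This defines the *components* of $\Sigma$. A *pivot* of a set of constraints is an attribute that lies in all their scopes.

### 2.2 Minimal covers and their simplification

Implication of FDs and the closure $X^+$ of an attribute set have their classical meaning. A set $\Sigma$ of FDs is a *minimal cover* (cf. [11]) if, for every $\varphi\in\Sigma$:

- **(M1)** $\Sigma\setminus\{\varphi\}$ does not imply $\varphi$;
- **(M2)** $A_\varphi\notin(X_\varphi\setminus\{C\})^+$ for all $C\in X_\varphi$.

Subsets of minimal covers are minimal covers. From (M2) we get
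$$C\notin (X_\varphi\setminus\{C\})^+\quad\text{for all } C\in X_\varphi. \tag{1}$$

For $Z\subseteq U$, the set $\Sigma-Z$ consists of the FDs $(X_\varphi\setminus Z)\to A_\varphi$ with $\varphi\in\Sigma$ and $A_\varphi\notin Z$. The *simplification* of [10] starts with $Z=\emptyset$. While $\Sigma-Z$ is non-empty, it performs the first applicable step below, breaking ties in any fixed way.

- *Common attribute.* If an attribute is in every left-hand side of $\Sigma-Z$, add it to $Z$.
- *Consensus.* If $\Sigma-Z$ contains $\emptyset\to A$, add $A$ to $Z$.
- *Marriage.* If two different left-hand sides $X_1,X_2$ of $\Sigma-Z$ have the same closure under $\Sigma-Z$, and every left-hand side contains one of them, add $X_1\cup X_2$ to $Z$.

The set $\Sigma$ is *simplifiable* if $\Sigma-Z$ becomes empty. In that case a largest consistent subset of a complete instance can be computed in polynomial time, and otherwise minimizing the number of deletions is APX-complete [10, Thms. 3.2 and 3.4].

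## 3 The Null-Based Inconsistency Degree

Let $c(D,\Sigma)$ be the least number of values of $D$ that must be changed into null to satisfy $\Sigma$. The degree of [2] is
$$\textit{inc-deg}^{c,\mathit{null},g_3}(D,\Sigma)=\frac{c(D,\Sigma)}{|U|\cdot|D|}.$$
The denominator is irrelevant for complexity, so we work with $c(D,\Sigma)$. We write $del(D,\Sigma)$ for the least number of tuple deletions that restores consistency.

**Example 1.** Consider $R(A,B,A',B')$ with $\Sigma=\{A\to B,\ A'\to B'\}$, and the tuples $(1,1,1,1)$, $(1,2,2,1)$ and $(2,1,2,2)$. The second tuple conflicts with the first on $A\to B$, and with the third on $A'\to B'$. Deleting it restores consistency, so $del(D,\Sigma)=1$. The two scopes are disjoint, so $c(D,\Sigma)=2$, and the degree is $\frac{2}{12}$. □

**Lemma 1.** Let $\Sigma$ be a set of FDs or keys, and $D$ an instance, possibly with nulls.

(a) $c(D,\Sigma)$ is the sum of $c(D,\Sigma')$ over the components $\Sigma'$ of $\Sigma$.

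(b) If the constraints violated by $D$ have a pivot, then $c(D,\Sigma)=del(D,\Sigma)$. □

We call $\Sigma$ *hard* if, for some $\varepsilon>0$, it is NP-hard to approximate $c(D,\Sigma)$ within the factor $1+\varepsilon$ on complete instances.

## 4 Complexity of the Degree under Functional Dependencies

**Theorem 1.** Let $\Sigma$ be a minimal cover. If every component of $\Sigma$ has a pivot and is simplifiable, then the null-based degree of complete instances is computable in polynomial time. Otherwise, $\Sigma$ is hard. □

**Example 2.** (ex. 1 cont.) The set $\{A\to B,\ A'\to B'\}$ is not simplifiable, so its deletion-based degree is intractable. Its null-based degree is tractable. The opposite happens for
$$\{AA'\to B,\ \ AA'\to B',\ \ BB'\to A,\ \ BB'\to A'\}.$$
One marriage simplifies this set, but it is connected and has no pivot. □

**Example 3.** The minimal covers $\{A\to B,\ B\to A,\ A\to C,\ A\to C'\}$ and $\{A\to B,\ B\to A,\ A\to C,\ B\to C'\}$ are classically equivalent. The first is simplifiable and has pivot $A$, so it is tractable. The second has no pivot and is hard. □

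Towards the proof, define for $Y\subseteq U$
$$\mathit{Viol}(Y)=\{\varphi\in\Sigma : X_\varphi\subseteq Y,\ A_\varphi\notin Y\}.$$
These are the FDs violated by two null-free tuples that agree exactly on $Y$.

We use three sufficient conditions for hardness. In the first two, a null simulates a deletion. They correspond to the sets $\{AB\to C,\ AC\to B,\ BC\to A\}$ and $\{AB\to C,\ C\to B\}$, whose hardness under deletions is due to [10].

**Lemma 2.** Let $Y_1,Y_2,Y_3\subseteq U$. Suppose that each $\mathit{Viol}(Y_i)$ is non-empty, and that none of its FDs has its left-hand side inside $Y_j$ for $j\ne i$. If $\bigcup_i \mathit{Viol}(Y_i)$ has a pivot, then $\Sigma$ is hard. □

A *crossing* is a triple $(Y_1,Y_2,Q)$ of attribute sets such that:

- $Y_2\subseteq Q$, and both $\mathit{Viol}(Y_1)$ and $\mathit{Viol}(Y_2)$ are non-empty;
- no FD in $\mathit{Viol}(Y_1)$ has its left-hand side inside $Q$;
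- no FD in $\mathit{Viol}(Y_2)$ has its left-hand side inside $Y_1$.

**Lemma 3.** Let $(Y_1,Y_2,Q)$ be a crossing with $\mathit{Viol}(Q)=\emptyset$. If $\mathit{Viol}(Y_1)\cup\mathit{Viol}(Y_2)$ has a pivot, then $\Sigma$ is hard. □

The third condition is specific to nulls. A set $\Theta$ of FDs forces almost every tuple to lose one value, and it is hard to choose these values so that few tuples lose a second.

**Lemma 4.** Let $\Sigma$ be a minimal cover with a crossing $(Y_1,Y_2,Q)$. Suppose there are attributes $B_1,B_2$ and a non-empty $\Theta\subseteq\Sigma$ such that:

1. $B_i$ is a pivot of $\mathit{Viol}(Y_i)\cup\Theta$, for $i=1,2$;
2. $\mathit{Viol}(Q)\subseteq\Theta$;
3. $\Theta\cup\{\varphi_1,\varphi_2\}$ has no pivot, for some $\varphi_1\in\mathit{Viol}(Y_1)$ and $\varphi_2\in\mathit{Viol}(Y_2)$.

Then $\Sigma$ is hard. □

The core of Theorem 1 is that no further condition is needed.

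**Proposition 1.** Every connected minimal cover without a pivot satisfies the hypotheses of Lemma 2, 3 or 4. □

## 5 The Degree of Instances with Nulls

A database that has been repaired and then updated may be inconsistent and also contain nulls. These nulls can exempt a tuple from the FDs that form a marriage, while leaving it subject to other FDs on both sides of that marriage.

Consider a marriage step $(X_1,X_2)$, performed with current set $Z$. An FD $\varphi$ is *on side $i$* if $A_\varphi\notin Z$ and $X_i\subseteq X_\varphi$. It is a *link* if $A_\varphi\in X_1\cup X_2$. The marriage is *tight* if
$$sc(\theta)\subseteq sc(\psi_1)\cup sc(\psi_2)$$
for every link $\theta$, every $\psi_1$ on side 1 and every $\psi_2$ on side 2. The scopes are those of the original FDs, including their attributes in $Z$.

**Theorem 2.** Let $\Sigma$ be a minimal cover, and allow nulls in the input. If every component has a pivot and is simplifiable, and all marriages in its simplification are tight, then the null-based degree is computable in polynomial time. Otherwise, for some $\varepsilon>0$, it is NP-hard to approximate within $1+\varepsilon$. □

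**Example 4.** The minimal cover
$$\{CA\to A',\ \ CA'\to A,\ \ CAB\to B',\ \ CA'B'\to B,\ \ CAB'\to C'\}$$
has pivot $C$. It is simplified by the common attribute $C$, the marriages $(A,A')$ and $(B,B')$, and a consensus step. So it is tractable on complete instances. The second marriage is not tight: the third and fifth FDs are on opposite sides, and neither mentions the attribute $A'$ of the link $CA'B'\to B$. Hence the degree is intractable on instances with nulls. □

## 6 The Degree under SQL Keys

A key that contains another key can be dropped, also in the presence of nulls. We therefore assume that all keys in $\Sigma$ are minimal under inclusion.

Define a graph $H(D,\Sigma)$ as follows. It has a *pair vertex* $(t,K)$ for every key $K$ and tuple $t$ active for $K$. It has a *group vertex* $(K,v)$ for every value $v$ that these tuples take on $K$. We join $(t,K)$ to $(K,t[K])$, and to every other pair vertex $(t,K')$ with $K\cap K'\neq\emptyset$. Let $p(D,\Sigma)$ be the number of pair vertices, and let $\nu$ denote the size of a maximum matching.

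**Theorem 3.** Let $\Sigma$ be a set of minimal SQL keys. If no attribute belongs to three of them, then every instance, with or without nulls, satisfies
$$c(D,\Sigma)=p(D,\Sigma)-\nu(H(D,\Sigma)),$$
and the degree is computable in time $O(|D|^{3/2})$. Otherwise, $\Sigma$ is hard. □

The formula is in the spirit of Gallai's identity between edge covers and matchings [5]. The algorithm for deletions in [10] needs only bipartite matching. Here, matching in general graphs really occurs.

**Example 5.** Take $R(A,B,C)$ with keys $AB$, $BC$ and $AC$. For every edge $e=uv$ of a simple graph $G$ with $m$ edges, create the tuples $(u,u,e)$, $(v,u,e)$ and $(v,v,e)$.

These three tuples need at least one null. A single null suffices only if it is the $C$-value of the middle tuple. Then both outer tuples stay active for $AB$, so the edges treated in this way form a matching. Every other edge can be treated with two nulls, at $B$ in the first tuple and at $A$ in the third. Hence $c(D,\Sigma)=2m-\nu(G)$. □

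## 7 Extensions and Discussion

### 7.1 Approximation

Each violation determines at most $2|U|$ values, one of which must become null. The hitting-set approximation used for deletions in [2] therefore gives the ratio $2|U|$ for every set of FDs and keys. So the hard cases admit a constant ratio but, unless P = NP, no polynomial-time approximation scheme. We have not determined the best ratios.

### 7.2 Other sets of constraints

The criterion of Theorem 1 does not extend literally beyond minimal covers. The set $\{A\to B,\ A'\to B',\ AA'\to B\}$ is connected and has no pivot. It is nevertheless tractable, because every violation of the third FD is a violation of the first.

Redundant FDs cannot always be discarded, either. In $\{A\to B,\ B\to C,\ A\to C\}$, the last FD still constrains the tuples whose $B$-value is null. The classification of such sets remains open, as does that of sets mixing FDs and SQL keys.

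## Appendix. Proofs of Results

**Proof of Lemma 1.** Part (a) holds because different components use disjoint sets of attributes. For (b), the tuples left unchanged by a repair form a consistent subset, so $c\ge del$. Conversely, instead of deleting a tuple we can make its pivot value null. □

**An encoding.** Our reductions use a form of the fact-wise reductions of [7, 10]. Take sets $Y_1,\dots,Y_k\subsetneq U$ and a finite set $T$ of vectors of length $k$. For $w\in T$, create the tuple $t_w$ whose value at attribute $A$ is the constant $\langle w_i : A\notin Y_i\rangle$. Different vectors give different tuples.

An FD $\varphi$ *reads* coordinate $i$ if $X_\varphi\not\subseteq Y_i$. It *guesses* coordinate $i$ if $\varphi\in\mathit{Viol}(Y_i)$. Then:

> $(*)$ The tuples $t_w$ and $t_{w'}$ violate $\varphi$ iff $w$ and $w'$ agree on every coordinate that $\varphi$ reads and differ on some coordinate that it guesses.

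We start from two known facts. The size $vc(G)$ of a minimum vertex cover of a cubic graph is NP-hard to approximate within some constant factor [4]. The same holds for the size $mc(G)$ of a maximum cut of a graph [6]. A graph with $m$ edges has $mc(G)\ge m/2$. Hence there is a $\delta>0$ such that it is NP-hard to estimate $mc(G)$ with additive error $\delta m$.

**Proof of Lemma 2.** Let $G$ be a simple cubic graph with $m$ edges. Its vertex-edge incidence graph is bipartite with maximum degree 3, so it has a proper edge coloring $\pi(v,e)\in\{1,2,3\}$. Let $T$ contain $(v,v,v)$ for every vertex $v$. For every edge $e=uv$ and each of its ends $v$, let $T$ also contain the triple $w_{v,e}$ obtained from $(v,v,v)$ by writing $u$ at position $\pi(v,e)$.

The triple $w_{v,e}$ differs in exactly one coordinate from $(v,v,v)$. It also differs in exactly one coordinate from $w_{u,e}$, because $\pi(u,e)\ne\pi(v,e)$. No other two triples agree in two coordinates. In particular, triples of different edges $e,e'$ share at most one symbol $v$, and they could agree twice only if $\pi(v,e)=\pi(v,e')$.

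Encode $T$ with $Y_1,Y_2,Y_3$. An FD in $\mathit{Viol}(Y_i)$ guesses coordinate $i$ and reads the other two, and the remaining FDs guess nothing. By $(*)$, the conflict graph is $G$ with every edge subdivided twice. Its minimum vertex cover has size $vc(G)+m$, and this equals $c(D,\Sigma)$ by Lemma 1(b). Since $m\le 3\,vc(G)$, the set $\Sigma$ is hard. □

**Proof of Lemma 3.** For a graph $G$ with $m$ edges, let
$$T_G=\{(x,s,e): e \text{ an edge},\ x\in e,\ s\in\{0,1\}\}.$$
Encode it with $Y_1,Y_2,Q$. The FDs in $\mathit{Viol}(Y_1)$ read $s$ and $e$, and guess $x$. Those in $\mathit{Viol}(Y_2)$ read only $x$ and guess only $s$. The others guess nothing.

Thus a subset is consistent iff it has at most one $x$ for each $(s,e)$, and at most one value $s=g(x)$ for each $x$. For a fixed map $g$ from vertices to $\{0,1\}$, the largest such subset has two tuples for each edge cut by $g$, and one for each other edge. By Lemma 1(b),
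$$c(D,\Sigma)=4m-(m+mc(G))=3m-mc(G).$$
So $\Sigma$ is hard. □

For $\varphi$ in a minimal cover $\Sigma$, let $P_\varphi$ be the closure of $X_\varphi$ under $\Sigma\setminus\{\varphi\}$. By (M1),
$$\mathit{Viol}(P_\varphi)=\{\varphi\}. \tag{2}$$
It follows that, for every attribute $C\notin X_\varphi$,
$$\varphi\in\mathit{Viol}(P_\varphi\setminus\{C\})\subseteq\{\varphi\}\cup\{\theta\in\Sigma: A_\theta=C\}. \tag{3}$$

**Proof of Lemma 4.** Fix an integer $M\ge 16|\Theta|/\delta$, and put $N=M^{|\Theta|}$. Extend every $(x,s,e)\in T_G$ in all $N$ ways by a vector $r=(r_\theta)_{\theta\in\Theta}$ with entries in $\{1,\dots,M\}$. Encode the first three coordinates with $Y_1,Y_2,Q$, and coordinate $r_\theta$ with $P_\theta$. The resulting instance $D$ has $4mN$ tuples. We claim that
$$5m-mc(G)-\frac{8|\Theta|m}{M}\ \le\ \frac{c(D,\Sigma)}{N}\ \le\ 5m-mc(G). \tag{4}$$
Given (4), an approximation within $1+\delta/10$ determines $mc(G)$ up to $\delta m$, which proves the lemma.

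*Upper bound.* Let $g$ be a maximum cut, as a map to $\{0,1\}$. For each $(s,e)$, choose an end $f(s,e)$ of $e$, with $g(f(s,e))\ne s$ if possible. In the tuple of $(x,s,e,r)$, make $B_1$ null if $x\ne f(s,e)$, and make $B_2$ null if $g(x)\neq s$. If neither applies, make $B_1$ null.

No tuple remains active for an FD in $\Theta$. By hypothesis 2 and (2), an FD outside $\Theta$ guesses neither $e$ nor any $r_\theta$. There are three cases for such an FD.

- If it is in $\mathit{Viol}(Y_1)$, it reads $s$ and $e$ and guesses only $x$. Its active tuples keep $B_1$, so they have $x=f(s,e)$.
- If it is in $\mathit{Viol}(Y_2)$, it reads $x$ and guesses only $s$. Its active tuples keep $B_2$, so they have $s=g(x)$.
- Otherwise it guesses nothing.

So the result is consistent. For each $r$, exactly one tuple per uncut edge receives two nulls, and all other tuples receive one. The total is $N(4m+m-mc(G))$.

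*Lower bound.* Take any repair. Give a tuple charge 2 if it is inactive for both $\varphi_1$ and $\varphi_2$, and charge 1 otherwise.

Fix $r$. The FD $\varphi_2$ guesses $s$ and reads neither $s$ nor $e$. Hence its active tuples with this $r$ and a given $x$ share one value of $s$. Call it $g(x)$, choosing arbitrarily if there are no such tuples. Suppose that $e=xy$ is not cut by $g$, and let $s=1-g(x)$. The tuples of $(x,s,e,r)$ and $(y,s,e,r)$ are both inactive for $\varphi_2$. They violate $\varphi_1$ in $D$, so one of them has charge 2. Summing over $r$, the total charge is at least $N(5m-mc(G))$.

A tuple that is inactive for all of $\Theta$ has at least as many nulls as its charge, by $\Theta\neq\emptyset$ and hypothesis 3. Any two tuples that differ only in $r_\theta$ violate $\theta$ in $D$, so at most $4mN/M$ tuples are active for $\theta$. The tuples active for some FD in $\Theta$ therefore carry a charge of at most $8|\Theta|mN/M$. This proves (4). □

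**Proof of Proposition 1.** Let $\Sigma$ be a connected minimal cover without a pivot, and suppose that none of the three lemmas applies.

No left-hand side is empty. Indeed, if $\emptyset\to A$ is in $\Sigma$, then by (M1) and (1) no other FD mentions $A$. So this FD is all of $\Sigma$, and $A$ is a pivot.

For $C\in X_\varphi$, put $Y(\varphi,C)=(X_\varphi\setminus\{C\})^+\cup\{C\}$. The set $(X_\varphi\setminus\{C\})^+$ is closed and contains neither $A_\varphi$ nor $C$. This gives:

- **(Y1)** $\varphi\in\mathit{Viol}(Y(\varphi,C))$, and every FD in $\mathit{Viol}(Y(\varphi,C))$ has $C$ in its left-hand side.
- **(Y2)** If $C\in X_\psi^+\setminus X_\psi$, then $X_\psi\not\subseteq Y(\varphi,C)$.

*Claim 1. If $A_\theta\in X_\psi$, then $X_\theta\subseteq X_\psi^+$.*

Otherwise, let $C=A_\theta$. By (2), (Y1) and $C\notin P_\theta$, the triple $(P_\theta,\,Y(\psi,C),\,X_\psi^+)$ is a crossing. Lemma 3 applies with pivot $C$.

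*Claim 2. An attribute $C$ that occurs in a left-hand side $X_\psi$ is the right-hand side of at most one FD.*

Suppose that $\theta\ne\theta'$ both have right-hand side $C$, and consider $P_\theta$, $P_{\theta'}$ and $Y(\psi,C)$. The set $P_{\theta'}$ is closed under $\theta$ and omits $C$, so $X_\theta\not\subseteq P_{\theta'}$. Symmetrically, $X_{\theta'}\not\subseteq P_\theta$. By (Y2), neither $X_\theta$ nor $X_{\theta'}$ is inside $Y(\psi,C)$. By (Y1), no FD in $\mathit{Viol}(Y(\psi,C))$ has its left-hand side inside $P_\theta$ or $P_{\theta'}$. So Lemma 2 applies with pivot $C$.

*Claim 3. If the scopes of $\varphi_1$ and $\varphi_2$ both meet the scope of some $\theta\in\Sigma$, then one of $X_{\varphi_1}^+$ and $X_{\varphi_2}^+$ contains the other.*

Otherwise $(P_{\varphi_1},P_{\varphi_2},X_{\varphi_2}^+)$ is a crossing whose third set is closed. If the scopes of $\varphi_1$ and $\varphi_2$ meet, Lemma 3 applies. If they are disjoint, Lemma 4 applies with $\Theta=\{\theta\}$ and $B_i\in sc(\varphi_i)\cap sc(\theta)$.

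Now let $S$ be minimal under inclusion among the sets $X_\varphi^+$. Call $\varphi$ *basic* if $X_\varphi\subseteq S$. Every basic FD has $X_\varphi^+=S$.

*Claim 4. Every left-hand side contains that of a basic FD. In particular, $S\subseteq X_\chi^+$ for all $\chi\in\Sigma$.*

By connectivity, it suffices to pass this property from an FD $\psi$ to an adjacent FD $\chi$. Let $\varphi$ be basic with $X_\varphi\subseteq X_\psi$. The scopes of $\varphi$ and $\chi$ both meet that of $\psi$. Claim 3 and the minimality of $S$ give $S\subseteq X_\chi^+$.

Compute $X_\chi^+$ from $X_\chi$, one attribute at a time. Consider the first moment at which the current set contains $X_{\varphi'}$ for some basic $\varphi'$. If this is not the start, the last step applied an FD $\theta$ with $A_\theta\in X_{\varphi'}$. By Claim 1, $\theta$ is basic, and its left-hand side was present earlier. This contradiction proves the claim.

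*The final configuration.* Let $L$ be the union of the left-hand sides of the basic FDs. Choose $C\in L$ that lies in as many scopes as possible. Since $C$ is not a pivot, some FD $\chi$ has a scope that avoids $C$. By Claim 4, $C\in X_\chi^+$, so some FD $\theta$ has right-hand side $C$. This FD is unique by Claim 2 and basic by Claim 1. Hence $X_\theta\subseteq L$.

In a derivation of $C$ from $X_\chi$, the FDs applied before $\theta$ have scopes that avoid $C$. Every attribute of $X_\theta$ lies in $X_\chi$ or is produced by one of these FDs. So every attribute of $X_\theta$ lies in some scope that avoids $C$.

Choose $B\in X_\theta$ for which the set
$$\Theta=\{\varphi\in\Sigma : B,C\in sc(\varphi)\}$$
is as large as possible. It contains $\theta$. Let $\varphi_2$ be an FD whose scope contains $B$ but not $C$. Since $B\in L$ lies in no more scopes than $C$, there is also an FD $\varphi_1$ whose scope contains $C$ but not $B$. As $\varphi_1\neq\theta$, we have $C\in X_{\varphi_1}$.

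The set $\Theta\cup\{\varphi_1,\varphi_2\}$ has no pivot. A pivot would lie in $sc(\theta)\cap sc(\varphi_2)\subseteq X_\theta$. It would also occur together with $C$ in all of $\Theta$ and in $\varphi_1\notin\Theta$, contradicting the choice of $B$.

Finally, put
$$Y_1=Y(\varphi_1,C),\qquad Y_2=P_{\varphi_2}\setminus\{C\},\qquad Q=U\setminus\{C\}.$$
Then $Y_2\subseteq Q$, and:

- $\mathit{Viol}(Q)=\{\theta\}\subseteq\Theta$.
- By (Y1), $\varphi_1\in\mathit{Viol}(Y_1)$, and all FDs in $\mathit{Viol}(Y_1)$ have $C$ in their left-hand sides. These are therefore not inside $Q$.
- By (3), $\varphi_2\in\mathit{Viol}(Y_2)\subseteq\{\varphi_2,\theta\}$. Both FDs mention $B$. Their left-hand sides omit $C$, but have $C$ in their closures by Claim 4. By (Y2), they are not inside $Y_1$.

So Lemma 4 applies with $B_1=C$ and $B_2=B$, a contradiction. □

**Proof of Theorem 1.** The positive part follows from Lemma 1 and the algorithm of [10].

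For the negative part it suffices to show that one component is hard over its own attributes, since all other attributes can be filled with a single constant. So let $\Sigma$ be connected. If it has no pivot, we apply Proposition 1.

Suppose that $\Sigma$ has a pivot and that its simplification gets stuck at $Z$. This is the hard case of [10], which we derive in the form we need. Let $X_1,\dots,X_k$ be the minimal left-hand sides of $\Sigma-Z$. They are non-empty, and $k\ge2$ because there is no common attribute. Put $Y_i=Z\cup X_i$. Then $\mathit{Viol}(Y_i)$ consists of the FDs with $X_\varphi\setminus Z=X_i$ and $A_\varphi\notin Z$.

If $k\geq3$, Lemma 2 applies. If $k=2$, the closures of $X_1$ and $X_2$ under $\Sigma-Z$ differ, because there is no marriage. We may then assume that $X_1\not\subseteq Y_2^+$, and Lemma 3 applies to $(Y_1,Y_2,Y_2^+)$. □

**Proof of Theorem 2.** By Lemma 1 and Theorem 1, we may assume that $\Sigma$ has a pivot and is simplifiable. Then $c(D,\Sigma)=del(D,\Sigma)$. At a stage $Z$ of the simplification, call $\varphi$ *open* if $A_\varphi\notin Z$, and *finished* otherwise.

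*The form of the steps.* We show the following invariant by induction:

> **(I)** For every open $\psi$, the finished FDs imply $X_\psi\cap Z\to Z$.

It holds for $Z=\emptyset$. A common-attribute step finishes no FD and preserves (I).

Consider a consensus step, given by an FD $\theta$ with $X_\theta\subseteq Z$. For any other open $\psi$, the finished FDs and $\theta$ derive $A_\theta$ from $X_\psi\cap Z$. So $A_\theta\notin X_\psi$ by (1), and $A_\theta\ne A_\psi$ by (M1). The step finishes only $\theta$ and preserves (I).

Consider a marriage $(X_1,X_2)$, and let $S$ be their common closure under $\Sigma-Z$. The two sets are disjoint and non-empty, because the other steps do not apply. If $\psi$ is on side $i$, then $(X_\psi\cap Z)\cup X_i$ determines $S$, by (I). Hence (1) gives
$$X_\psi\cap S=X_i. \tag{5}$$
Let $B\in X_2$. In a derivation of $B$ from $X_1$ under $\Sigma-Z$, the FD that adds $B$ has its left-hand side inside $S\setminus\{B\}$. By (5), it comes from an FD $\theta_B\in\Sigma$ with $X_{\theta_B}\setminus Z=X_1$. Any other FD with right-hand side $B$ would be on side 1, and would follow from $\theta_B$ and the finished FDs, contradicting (M1). The case $B\in X_1$ is symmetric. So the links are exactly the FDs $\theta_B$ with $B\in X_1\cup X_2$, and (I) is preserved.

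*Hardness.* Suppose that a marriage is not tight. Up to symmetry, there are $\psi_1,\psi_2$ on sides 1 and 2, and $B\in X_1$, such that $sc(\theta_B)$ is not contained in $W=sc(\psi_1)\cup sc(\psi_2)$. On instances that are null outside $W$, the only FDs with active tuples are those of the minimal cover
$$\Sigma_W=\{\varphi\in\Sigma: sc(\varphi)\subseteq W\}.$$
It therefore suffices to show that $\Sigma_W$ is hard over $W$.

Pick $C\in X_2$. Taking all closures in $\Sigma_W$, put
$$Y_1=P_{\psi_1}\setminus\{C\},\qquad Y_2=P_{\psi_2},\qquad Q=X_{\psi_2}^+.$$
We have $B\notin Q$, by (5) and because $\theta_B\notin\Sigma_W$. By (5) and (3), $\psi_1\in\mathit{Viol}(Y_1)\subseteq\{\psi_1,\theta_C\}$, and both of these FDs have $B$ in their left-hand sides. Also $\mathit{Viol}(Y_2)=\{\psi_2\}$ and $C\in X_{\psi_2}\setminus Y_1$. So $(Y_1,Y_2,Q)$ is a crossing, and Lemma 3 applies with the pivot of $\Sigma$.

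*The algorithm.* Suppose that all marriages are tight. We adapt the recursion of [10]. Let $\alpha(D')$ be the size of a largest consistent subset of $D'$. Call $D'$ *ready* at stage $Z$ if it satisfies the finished FDs and, for every open $\varphi$, its tuples active for $\varphi$ agree on $X_\varphi\cap Z$. Every instance is ready at the first stage, and an instance that is ready at the last stage is consistent.

Let $D'$ be ready at $Z$, and let $Z'$ be the next stage. We compute $\alpha(D')$ with polynomially many calls on instances ready at $Z'$. This suffices, because the number of stages is fixed.

A subset of $D'$ is a *block* if, for every $\varphi$ open at $Z$, its tuples active for $\varphi$ agree on $X_\varphi\cap Z'$. Each FD finished by the current step has its left-hand side inside $Z'$. On a block, such an FD only requires its active tuples to share one right-hand value. We try all combinations of values for these FDs, each time discarding the active tuples with other values. Each resulting instance is ready at $Z'$, and the best one gives $\alpha$ of the block.

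It remains to reduce $D'$ to blocks. Tuples that are active for no open FD have no conflicts, so we count them and set them aside.

- In a consensus step, $D'$ is itself a block.
- In a common-attribute step, the values of that attribute split $D'$ into blocks with no conflicts between them.
- In a marriage step, let $L_a$ contain the tuples with $X_1$-value $a$ that are active for some FD on side 1 and for none on side 2. Define $R_b$ symmetrically for $X_2$-values $b$. Let $M_{ab}$ contain the tuples with values $a$ and $b$ that are active for an FD on each side. By (5), $L_a\cup R_b\cup M_{ab}$ and its subsets are blocks.

In the last case, tightness makes every tuple of $M_{ab}$ active for every link. Since $D'$ is ready, any two tuples from $M_{ab}$ and $M_{ab'}$ with $b\ne b'$ violate a link. The same holds for $M_{ab}$ and $M_{a'b}$ with $a\ne a'$. So the pairs $(a,b)$ for which a consistent subset meets $M_{ab}$ form a matching.

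Moreover, every conflict is between two tuples active on side 1 with the same $a$, or between two tuples active on side 2 with the same $b$. Therefore $\alpha(D')$ equals $\sum_a\alpha(L_a)+\sum_b\alpha(R_b)$ plus the maximum weight of a bipartite matching, where $(a,b)$ has weight
$$\alpha(L_a\cup R_b\cup M_{ab})-\alpha(L_a)-\alpha(R_b).$$
This is computable in polynomial time. □

**Proof of Theorem 3.** Suppose that no attribute is in three keys. Write $p=p(D,\Sigma)$ and $\nu=\nu(H(D,\Sigma))$. Call an edge between two pair vertices *inner*.

Take a maximum matching. If a group vertex is unmatched, its neighbors are matched by inner edges, and we can exchange one of these for an edge to the group vertex. So we may assume that all $\gamma$ group vertices are matched. Let $j=\nu-\gamma$ be the number of inner edges in the matching.

For each such edge $(t,K)(t,K')$, make one attribute of $K\cap K'$ null in $t$. For each unmatched $(t,K)$, make one attribute of $K$ null in $t$. A tuple can now be active for $K$ only if $(t,K)$ is matched to its group vertex, so all keys hold. We have used at most $j+(p-\gamma-2j)=p-\nu$ nulls.

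Conversely, take a repair with $c$ new nulls. Let $a$ be the number of pair vertices $(t,K)$ for which $t$ remains active for $K$. They belong to different groups, so we can match them to their group vertices. Assign every other pair vertex $(t,K)$ to a new null of $t$ inside $K$. Each null receives at most two pair vertices. If $j$ nulls receive two, then $p-a\le c+j$, and these nulls provide $j$ further disjoint edges. Hence $\nu\ge a+j\ge p-c$, which proves the formula. The graph has $O(|D|)$ vertices and edges, so the time bound follows from [13].

Finally, suppose that an attribute lies in three keys $K_1,K_2,K_3$. Encode the set $T$ from the proof of Lemma 2 with $Y_i=K_i$. No key contains another. Hence two tuples agree on $K_i$ iff their triples agree outside coordinate $i$, and different tuples agree on no other key. The conflict graph is again the twice subdivided cubic graph, and the violated keys have a pivot. By Lemma 1(b), $c(D,\Sigma)=del(D,\Sigma)=vc(G)+m$, so $\Sigma$ is hard. □
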